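\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Exponential stability of a viscously damped Euler-Bernoulli beam with boundary springs and dampers from a single energy identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Euler-Bernoulli equation $\rho(x)u_{tt}+\mu(x)u_t+(r(x)u_{xx})_{xx}=0$ is considered for a beam which is clamped at one end and carries springs and dampers at the other. The coefficients $\rho,\mu,r$ are bounded above and below by positive constants, and the spring and damper constants are nonnegative. A short proof of the explicit energy decay estimate of Baysal, Hasanov and Kawano is given. By the known spectral shift substitution, $e^{\gamma t}u$ solves another damped beam problem when $2\gamma\rho\le\mu$, and the estimate is read off from the energy identity of that problem. No second multiplier, Gronwall argument or operator theory is needed. The proof gives the same decay rate with a smaller prefactor, and removes one of the two restrictions on the free parameter. An example shows that the positivity of $\mu$ cannot be omitted.
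\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the energy decay for the initial boundary value problem
\begin{equation}\label{1}
\left\{\begin{array}{l}
\rho(x)u_{tt}+\mu(x)u_t+\left(r(x)u_{xx}\right)_{xx}=0,\quad (x,t)\in(0,\ell)\times(0,T),\\[4pt]
u(x,0)=u_0(x),\quad u_t(x,0)=u_1(x),\\[4pt]
u(0,t)=u_x(0,t)=0,\\[4pt]
\left(-r(x)u_{xx}\right)_{x=\ell}=k_ru_x(\ell,t)+k_au_{xt}(\ell,t),\\[4pt]
\left(\left(r(x)u_{xx}\right)_x\right)_{x=\ell}=k_du(\ell,t)+k_vu_t(\ell,t).
\end{array}\right.
\end{equation}
The unknown $u$ is the deflection of a beam with mass density $\rho$, viscous damping $\mu$ and flexural rigidity $r$. Two springs $k_r,k_d\ge0$ and two dampers $k_a,k_v\ge0$ act at the end $x=\ell$. The total energy is
\[
\mathcal E(t)=\frac12\int_0^\ell\left[\rho u_t^2+ru_{xx}^2\right]dx+\frac12k_ru_x^2(\ell,t)+\frac12k_du^2(\ell,t).
\]

Exponential stability of special cases of (\ref{1}) was established in \cite{CDKP,CKMWW,Guo}. For $\mu\ge\mu_0>0$, Baysal, Hasanov and Kawano \cite[Theorem 1]{BHK} proved the explicit estimate
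\begin{equation}\label{2}
\mathcal E(t)\le M_d\,e^{-\sigma t}\mathcal E(0),\qquad
M_d=\frac{1+\beta_1\lambda}{1-\beta_0\lambda},\qquad
\sigma=\frac{2\lambda}{1+\beta_1\lambda},
\end{equation}
for $0<\lambda<\min(1/\beta_0,\,\mu_0/(2\rho_1))$. Here $\rho_1$ is an upper bound for $\rho$, and $\beta_0,\beta_1$ are given in (\ref{8}) below. Their proof derives two identities, with the multipliers $u_t$ and $u$. The second one governs an auxiliary function, which is added to the energy with a small weight. The sum is compared with the energy, and the resulting differential inequality is solved. Hasanov \cite{Hasanov} applies the same scheme to other boundary conditions.

Our starting point is the substitution $w=e^{\gamma t}u$. It is a known device, and the closest earlier work is that of Veseli\'c \cite{Veselic}, who calls it the spectral shift and applies it to abstract damped systems. He proves a similarity between two semigroup generators built from operator square roots, and then estimates the condition number of this similarity. His theorem assumes a bounded damping operator, which excludes the dampers in (\ref{1}). An extension to more singular damping, with more technical proofs, is anticipated in \cite[Remark 1(iii)]{Veselic}. Related changes of variables are combined with frequency domain estimates in \cite{Trostorff,Waurick}.

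We make the shift directly in the weak form of (\ref{1}). There the boundary dampers need no separate treatment, and the similarity argument is replaced by the expansion of one square. The equation is tested only once, and this shows that the energy of $w$ does not increase. From the proof in \cite{BHK} we keep only the Cauchy-Schwarz estimates which produce $\beta_0$ and $\beta_1$, and we prove them below. Under conditions (\ref{3}) with $\mu_0>0$, we obtain (\ref{2}) for all $0<\lambda\le\mu_0/(2\rho_1)$ with $M_d$ replaced by $1+(\beta_0+\beta_1)\lambda$. This number is smaller than $M_d$ throughout the range of \cite{BHK}. The whole proof consists of Propositions \ref{P1} and \ref{P2} and Theorem \ref{T1}.

\section{Energy identity and dissipativity of the shifted system}

Throughout the paper, the coefficients are measurable and satisfy
\begin{equation}\label{3}
\left\{\begin{array}{l}
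0<\rho_0\le\rho(x)\le\rho_1,\quad 0<r_0\le r(x)\le r_1,\\[3pt]
0\le\mu_0\le\mu(x)\le\mu_1,\quad k_r,k_d,k_a,k_v\ge0.
\end{array}\right.
\end{equation}
Let $\mathcal V=\{v\in H^2(0,\ell):v(0)=v'(0)=0\}$. Define the mass form on $L^2(0,\ell)$, and the damping and stiffness forms on $\mathcal V$, by
\begin{align*}
m(v,z)&=\int_0^\ell\rho\,vz\,dx,\\
b(v,z)&=\int_0^\ell\mu\,vz\,dx+k_av'(\ell)z'(\ell)+k_vv(\ell)z(\ell),\\
a(v,z)&=\int_0^\ell r\,v''z''dx+k_rv'(\ell)z'(\ell)+k_dv(\ell)z(\ell).
\end{align*}
We write $m(v)$ for $m(v,v)$, and likewise for the other forms, so that $\mathcal E=\frac12[m(u_t)+a(u)]$. Two integrations by parts give the weak form of (\ref{1}): for almost every $t\in(0,T)$,
\begin{equation}\label{4}
m(u_{tt},v)+b(u_t,v)+a(u,v)=0\quad\mbox{for all }v\in\mathcal V.
\end{equation}
By a \emph{regular weak solution} we mean a function $u\in H^1(0,T;\mathcal V)\cap H^2(0,T;L^2(0,\ell))$ satisfying (\ref{4}). This class contains the solutions considered in \cite{BHK}. Our estimates hold for every such solution, whatever its initial data, and no existence theorem is used. Solutions which have only finite energy are covered by Corollary \ref{C1}.

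Fix a constant $\gamma\ge0$ with $2\gamma\rho(x)\le\mu(x)$ on $(0,\ell)$, and put
\begin{equation}\label{5}
w=e^{\gamma t}u,\qquad b_\gamma=b-2\gamma m,\qquad a_\gamma=a-\gamma b+\gamma^2m.
\end{equation}
The form $b_\gamma$ is $b$ with $\mu$ replaced by $\mu-2\gamma\rho\ge0$. Hence $0\le b_\gamma(v)\le b(v)$.

\begin{proposition}\label{P1}
Let conditions (\ref{3}) hold, let $0\le2\gamma\rho\le\mu$, and let $u$ be a regular weak solution. Then the energy $\mathcal E_\gamma(t):=\frac12[m(w_t)+a_\gamma(w)]$ of $w$ is nonincreasing on $[0,T]$. More precisely,
\begin{equation}\label{6}
\mathcal E_\gamma(t)+\int_0^tb_\gamma(w_\tau)\,d\tau=\mathcal E_\gamma(0),\quad t\in[0,T].
\end{equation}
\end{proposition}
\textbf{Proof.} Since $e^{\gamma t}u_t=w_t-\gamma w$ and $e^{\gamma t}u_{tt}=w_{tt}-2\gamma w_t+\gamma^2w$, equation (\ref{4}) becomes
\[
m(w_{tt},v)+b_\gamma(w_t,v)+a_\gamma(w,v)=0.
\]
Take $v=w_t$ and integrate over $(0,t)$. This gives (\ref{6}), because the forms are symmetric and continuous, $w\in H^1(0,T;\mathcal V)$ and $w_t\in H^1(0,T;L^2(0,\ell))$. \hfill$\Box$

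\section{Decay estimate for the energy of system (\ref{1})}

To return from $w$ to $u$, insert $w_t=e^{\gamma t}(u_t+\gamma u)$ in $\mathcal E_\gamma$ and expand the square:
\begin{equation}\label{7}
e^{-2\gamma t}\mathcal E_\gamma(t)=\mathcal E(t)+\gamma\,m(u,u_t)-\frac\gamma2\,b_\gamma(u).
\end{equation}
The last two terms are controlled by the constants
\begin{equation}\label{8}
\beta_0=\frac{\ell^2}{2}\sqrt{\frac{\rho_1}{r_0}},\qquad
\beta_1=\beta_0+\frac1{r_0}\left(\frac{\ell^4}{4}\,\mu_1+\ell\,k_a+\frac{\ell^3}{2}\,k_v\right).
\end{equation}
These are the constants of \cite[formula (14)]{BHK}, with the product defining $\beta_1$ multiplied out.

\begin{proposition}\label{P2}
Under the assumptions of Proposition \ref{P1}, for all $t\in[0,T]$,
\begin{equation}\label{9}
|m(u,u_t)|\le\beta_0\,\mathcal E(t),\qquad 0\le\frac12\,b_\gamma(u)\le(\beta_1-\beta_0)\,\mathcal E(t).
\end{equation}
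\end{proposition}
\textbf{Proof.} For $v\in\mathcal V$ we have $v'(x)=\int_0^xv''(s)\,ds$ and $v(x)=\int_0^x(x-s)v''(s)\,ds$. By the Cauchy-Schwarz inequality, $v'(x)^2\le x\,a(v)/r_0$ and $v(x)^2\le x^3a(v)/(3r_0)$. Therefore
\begin{align*}
m(v)&\le\frac{\rho_1\ell^4}{12r_0}\,a(v)\le\beta_0^2\,a(v),\\
b(v)&\le\frac1{r_0}\left(\frac{\ell^4}{12}\,\mu_1+\ell\,k_a+\frac{\ell^3}{3}\,k_v\right)a(v)\le(\beta_1-\beta_0)\,a(v).
\end{align*}
The first line gives $|m(u,u_t)|\le\beta_0\sqrt{a(u)\,m(u_t)}\le\beta_0\mathcal E$. The second line gives the other bound, since $0\le b_\gamma(u)\le b(u)$ and $a(u)\le2\mathcal E$. \hfill$\Box$

\begin{theorem}\label{T1}
Let conditions (\ref{3}) hold with $\mu_0>0$, and let $0<\lambda\le\mu_0/(2\rho_1)$. Then every regular weak solution of (\ref{1}) satisfies
\begin{equation}\label{10}
\mathcal E(t)\le\left[1+(\beta_0+\beta_1)\lambda\right]e^{-\sigma t}\,\mathcal E(0),\qquad
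\sigma=\frac{2\lambda}{1+\beta_1\lambda},\qquad t\in[0,T].
\end{equation}
If also $\lambda<1/\beta_0$, then $1+(\beta_0+\beta_1)\lambda<M_d$, so that estimate (\ref{2}) holds.
\end{theorem}
\textbf{Proof.} Take $\gamma=\sigma/2=\lambda/(1+\beta_1\lambda)$. Then $2\gamma\rho\le2\lambda\rho_1\le\mu$, and (\ref{6}), (\ref{7}) and (\ref{9}) give
\begin{equation}\label{11}
(1-\gamma\beta_1)\,e^{2\gamma t}\mathcal E(t)\le\mathcal E_\gamma(t)\le\mathcal E_\gamma(0)\le(1+\gamma\beta_0)\,\mathcal E(0).
\end{equation}
Multiplying by $1+\beta_1\lambda=(1-\gamma\beta_1)^{-1}$, we obtain (\ref{10}). The last assertion follows from
\[
\left[1+(\beta_0+\beta_1)\lambda\right](1-\beta_0\lambda)=1+\beta_1\lambda-\beta_0(\beta_0+\beta_1)\lambda^2<1+\beta_1\lambda.
\]
\hfill$\Box$

\begin{remark}\label{R1}
In our notation the Lyapunov function of \cite{BHK} is $\mathcal E+\lambda m(u,u_t)+\frac\lambda2b(u)$. Its derivative is bounded by $-2\lambda\mathcal E$, and this bound must then be converted into a differential inequality for the function itself. In (\ref{7}) the damping term has the opposite sign, and the exponential factor is already part of the exact identity (\ref{6}). The restriction $\lambda<1/\beta_0$ disappears because $1-\gamma\beta_1>0$ for every $\lambda>0$.
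\end{remark}

Initial data $u_0\in\mathcal V$, $u_1\in L^2(0,\ell)$ call for a wider solution class. We say that $u\in C([0,T];\mathcal V)\cap C^1([0,T];L^2(0,\ell))$ is a \emph{finite energy solution} if it satisfies (\ref{4}) in the integrated form
\begin{equation}\label{12}
\Big[m(u_\tau,v)+b(u,v)\Big]_{\tau=s}^{\tau=t}+\int_s^ta(u,v)\,d\tau=0,\quad v\in\mathcal V,\ \ 0\le s\le t\le T.
\end{equation}

\begin{corollary}\label{C1}
Under the assumptions of Theorem \ref{T1}, its conclusions hold for every finite energy solution.
\end{corollary}
\textbf{Proof.} For $0<h<T$, the average $u^h(t)=h^{-1}\int_t^{t+h}u(\tau)\,d\tau$ belongs to $C^1([0,T-h];\mathcal V)\cap C^2([0,T-h];L^2(0,\ell))$. Identity (\ref{12}) on $(t,t+h)$, divided by $h$, is equation (\ref{4}) for $u^h$. Hence $u^h$ satisfies (\ref{10}) on $[0,T-h]$. As $h\to0$, its energy tends to $\mathcal E(t)$ for each $t\in[0,T)$. The case $t=T$ follows by continuity. \hfill$\Box$

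\section{Two special cases}

The following cases illustrate the scope of the argument. Neither is needed for the proof of Theorem \ref{T1}.

\subsection{A beam with proportional damping and no boundary dampers}

Let $k_a=k_v=0$ and $\mu=2\gamma\rho$, where $0<\gamma<1/\beta_0$. Then $b_\gamma=0$, so $\mathcal E_\gamma$ is conserved. From (\ref{7}) and (\ref{9}) we get
\[
\frac{1-\gamma\beta_0}{1+\gamma\beta_0}\,e^{-2\gamma t}\mathcal E(0)\le\mathcal E(t)\le\frac{1+\gamma\beta_0}{1-\gamma\beta_0}\,e^{-2\gamma t}\mathcal E(0).
\]
Thus in this classical case the same identity yields the exact decay rate $\mu/\rho$.

\subsection{A beam with a boundary damper and no viscous damping}

The standing conditions of \cite{BHK} require only $k_a+k_v+\mu_0>0$. Theorem 1 of that paper, like ours, takes $\mu_0>0$; otherwise its range for $\lambda$ is empty. The weaker condition does not imply stability, as the next example shows.

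Let $\ell=\pi$, $\rho=r=1$, $\mu=0$, $k_r=k_v=0$, $k_a=1$ and $k_d=\theta$, where
\[
\theta=\tanh\frac\pi2=\frac{\sinh\pi}{\cosh\pi+1}=\frac{\cosh\pi-1}{\sinh\pi}.
\]
The function $\varphi(x)=\cosh x-\cos x-\theta(\sinh x-\sin x)$ satisfies $\varphi''''=\varphi$ and
\[
\varphi(0)=\varphi'(0)=0,\qquad\varphi'(\pi)=\varphi''(\pi)=0,\qquad\varphi(\pi)=2,\qquad\varphi'''(\pi)=2\theta.
\]
Hence $u(x,t)=\varphi(x)\cos t$ solves (\ref{1}) for all $t\ge0$, with $u_0=\varphi$ and $u_1=0$. This solution is nonzero and periodic in time, so its energy does not tend to zero.

\section{Conclusions}

For viscous damping bounded below by a positive constant, the decay estimate of \cite[Theorem 1]{BHK} follows from the fact that the energy of $e^{\sigma t/2}u$ does not increase. Applied in the weak form, the spectral shift reduces the proof to one energy identity, the Cauchy-Schwarz inequality and the chain (\ref{11}). It covers all nonnegative spring and damper constants and all finite energy solutions, and it lowers the prefactor from $M_d$ to $1+(\beta_0+\beta_1)\lambda$.

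\end{document}
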